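\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{defin}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{as}{Assumption}

\def\K{\mathcal{K}}
\def\Ki{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\S{\mathcal{S}}
\def\T{\mathcal{T}}
\def\U{\mathcal{U}}
\def\dom{\mathrm{dom}\,}
\def\mer{\hfill $\circ$}

\title{A Short Proof of the Characterization of Integral ISS\\
for Switched and Time-varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haimovich and Mancilla-Aguilar proved that a switched time-varying system is integral input-to-state stable (iISS), uniformly over any given set of switching signals, if and only if it is globally uniformly asymptotically stable under zero input and has the uniformly bounded energy bounded state property over that set. They assume a growth bound, continuity at zero input, and locally Lipschitz unforced dynamics, all uniform in time and mode. This note gives a short, self-contained proof under the same assumptions and with the same iISS gain. One perturbation inequality, valid on intervals of any length on which the state stays in a given ball, yields the iISS estimate directly. Neither a Lyapunov function nor an $\varepsilon$-$\delta$ characterization of iISS is needed.
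\end{abstract}

\section{Introduction}
\label{sec:intro}

Input-to-state stability (ISS) \cite{S89} and its integral variant (iISS) \cite{S98} quantify the effect of inputs on a nonlinear system. Both bound the state by a vanishing transient plus a term that accounts for the input. ISS measures the input by its amplitude, whereas iISS measures it by an integral, usually called its energy.

For time-invariant systems, iISS is equivalent to the existence of an iISS-Lyapunov function \cite{ASW1}. Angeli, Sontag and Wang \cite{ASW2} showed by Lyapunov methods that it is also equivalent to the combination of two weaker properties: zero-input global uniform asymptotic stability (0-GUAS) and the uniformly bounded energy bounded state (UBEBS) property. Liu and Russo \cite{LR} gave a Lyapunov proof of this equivalence for hybrid systems.

For time-varying and switched systems, the equivalence is due to Haimovich and Mancilla-Aguilar \cite[Theorem~1]{HM}. Their result allows any set of switching signals and identifies an iISS gain. The proof works with trajectories and has four stages:
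\begin{enumerate}[1)]
\item a Gronwall estimate that compares forced and unforced solutions over a finite horizon \cite[Lemma~3]{HM};
\item an induction over consecutive time intervals that removes the additive constant from the UBEBS bound \cite[Lemma~4]{HM};
\item a pigeonhole argument that drives the state into an arbitrarily small ball;
\item an $\varepsilon$-$\delta$ characterization of iISS \cite[Lemma~2]{HM}, adapted from \cite[Lemma~2.7]{SW}, that produces the decaying bound.
\end{enumerate}
The later proofs for impulsive systems \cite{HMC} and for infinite-dimensional systems \cite{MRH} have the same four stages, and supply the details of the last one in appendices.

The contribution of this note is a proof of \cite[Theorem~1]{HM}, under its original hypotheses (Assumption~\ref{as:A} below), in which stages 2) and 4) disappear. To estimate the state at time $t$, we start the unforced comparison solution at most $T$ time units \emph{before} $t$, and then optimize over $T$. For solutions that stay in a given ball, this turns the finite-horizon estimate into one that already has the form of an iISS estimate (Lemma~\ref{lem:ball}). The pigeonhole argument then only has to bring the state into the unit ball, and the decaying bound can be written down in terms of the zero-input one.

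The Gronwall comparison, including inequality (\ref{eq:affine}), and the selection of an interval with little input energy are taken from \cite{HM}; both are proved here. Lemma~\ref{lem:ball} is related to the classical notion of integral stability \cite{V}. Looking back over a fixed horizon is a familiar way to obtain time-uniform approximations of stable dynamics, for example in filtering \cite{DG}. Treating the approach to a ball separately from the motion near the origin is in the spirit of the local and practical iISS conditions of \cite[Theorem~6]{LR}.

Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:char} states and proves the characterization, with the proof of its single lemma placed in the Appendix. Section~\ref{sec:ex} contains an example and Section~\ref{sec:concl} concludes.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\lceil r\rceil$ for the ceiling of $r$. The set $\U_m$ consists of the measurable, locally essentially bounded maps $\R_{\ge0}\to\R^m$, and $\mathbf 0$ is its zero element. The class $\K$ consists of the continuous, strictly increasing maps $\R_{\ge0}\to\R_{\ge0}$ that vanish at $0$, and $\Ki$ of its unbounded members. A map $\beta:\R_{\ge0}^2\to\R_{\ge0}$ is in $\KL$ if it is of class $\Ki$ in its first argument and decreases to zero in its second.

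\section{Preliminaries}
\label{sec:prel}

\subsection{Time-varying and switched systems}

As in \cite{HM}, we study
\begin{align}
  \label{eq:sys}
  \dot x=f(t,x,u,\sigma),
\end{align}
with $t\ge0$, $x(t)\in\R^n$ and $u\in\U_m$. The switching signal $\sigma$ takes values in a nonempty set $\Gamma$. It is right continuous and piecewise constant, with finitely many jumps on bounded intervals. For each $i\in\Gamma$, the map $f(t,\xi,\mu,i)$ is measurable in $t$, is continuous in $(\xi,\mu)$, and vanishes at $(\xi,\mu)=(0,0)$.

\begin{as}
  \label{as:A}
  The following conditions hold, with all functions and constants independent of $t\ge0$ and $i\in\Gamma$.
  \begin{enumerate}[C1)]
  \item For some $\gamma\in\K$ and some nondecreasing $N:\R_{\ge0}\to\R_{>0}$, we have $|f(t,\xi,\mu,i)|\le N(|\xi|)(1+\gamma(|\mu|))$ for all $\xi,\mu$.
  \item Given $R,\eta>0$, there is $\delta>0$ such that $|\xi|\le R$ and $|\mu|\le\delta$ imply $|f(t,\xi,\mu,i)-f(t,\xi,0,i)|<\eta$.
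  \item The map $f(t,\cdot,0,i)$ is locally Lipschitz.\mer
  \end{enumerate}
\end{as}

By compactness, C3) provides on each closed ball a Lipschitz constant that is independent of $t$ and $i$.

Let $\T(t_0,u,\sigma)$ be the set of maximal solutions $x$ of (\ref{eq:sys}) with $t_0\in\dom x$. Uniqueness of solutions is not assumed. If $x\in\T(t_0,u,\sigma)$, then $x\in\T(s,u,\sigma)$ for each $s\in\dom x$, so any such $s$ can serve as initial time. By C1), the Carath\'eodory theory applies \cite[Section~I.5]{Hale}: a solution exists through every initial point, and a maximal solution can cease to exist at a finite time only by becoming unbounded.

\subsection{Uniform stability properties}

Fix an arbitrary set $\S$ of switching signals.

\begin{defin}
  \label{def:props}
  Each condition below is required for all $t_0\ge0$, $u\in\U_m$, $\sigma\in\S$, $x\in\T(t_0,u,\sigma)$ and $t\in\dom x$ with $t\ge t_0$. With respect to (w.r.t.) $\S$, system (\ref{eq:sys}) is
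  \begin{enumerate}[a)]
  \item \emph{iISS with gain} $\chi\in\K$ if, for some $\beta\in\KL$ and $\rho\in\K$,
    \begin{align}
      \label{eq:iiss}
      |x(t)|\le\beta(|x(t_0)|,t-t_0)+\rho\Big(\int_{t_0}^t\chi(|u(\theta)|)\,d\theta\Big);
    \end{align}
  \item \emph{0-GUAS} if, for some $\beta_0\in\KL$,
    \begin{align}
      \label{eq:guas}
      |x(t)|\le\beta_0(|x(t_0)|,t-t_0)\quad\text{whenever }u=\mathbf 0;
    \end{align}
  \item \emph{UBEBS with gain} $\alpha\in\K$ if, for some $\alpha_1,\alpha_2\in\K$ and $c\ge0$,
    \begin{align}
      \label{eq:ubebs}
      |x(t)|\le\alpha_1(|x(t_0)|)+\alpha_2\Big(\int_{t_0}^t\alpha(|u(\theta)|)\,d\theta\Big)+c;
    \end{align}
  \item \emph{$\chi$-BEICS} (bounded-energy-input convergent-state) if $x(t)\to0$ as $t\to\infty$ whenever $\int_0^\infty\chi(|u(\theta)|)\,d\theta<\infty$.
  \end{enumerate}
\end{defin}

\begin{remark}
  \label{rem:fc}
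  The right-hand sides of (\ref{eq:iiss})--(\ref{eq:ubebs}) are bounded on bounded time intervals. A maximal solution that satisfies one of these estimates is therefore defined on all of $[t_0,\infty)$. In particular, forward completeness, which \cite{HM} includes in the definition of iISS, is automatic.\mer
\end{remark}

\section{Characterization of iISS}
\label{sec:char}

The next result is \cite[Theorem~1]{HM}, supplemented by formula (\ref{eq:beta}).

\begin{teo}
  \label{thm:main}
  Under Assumption~\ref{as:A}, with $\gamma$ as in C1), the following hold, all properties being understood w.r.t.\ $\S$.
  \begin{enumerate}[a)]
  \item If (\ref{eq:sys}) is iISS with gain $\chi$, then it is 0-GUAS, and UBEBS with gain $\chi$.
  \item If (\ref{eq:sys}) is 0-GUAS, and UBEBS with gain $\alpha$, then it is iISS with gain $\chi=\max\{\alpha,\gamma\}$ and it is $\chi$-BEICS. Moreover, for $\beta_0$ as in (\ref{eq:guas}) and some $a\in\Ki$, one can take in (\ref{eq:iiss})
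    \begin{align}
      \label{eq:beta}
      \beta(r,\tau)=\beta_0(r,\tau/2)+a(r)e^{-\tau}.
    \end{align}
  \end{enumerate}
\end{teo}

Part a) is immediate: (\ref{eq:iiss}) gives (\ref{eq:guas}) with $\beta_0=\beta$, and (\ref{eq:ubebs}) with $\alpha_1=\beta(\cdot,0)$, $\alpha_2=\rho$, $\alpha=\chi$ and $c=0$. Part b) uses one lemma, which is proved in the Appendix.

\begin{lema}
  \label{lem:ball}
  Let Assumption~\ref{as:A} hold and let (\ref{eq:sys}) be 0-GUAS w.r.t.\ $\S$, with $\beta_0$ as in (\ref{eq:guas}). For each $R>0$ there is $\omega_R\in\K$ with the following property. If $t\ge s\ge0$, $u\in\U_m$, $\sigma\in\S$, and $x\in\T(s,u,\sigma)$ is defined and satisfies $|x|\le R$ on $[s,t]$, then
  \begin{align}
    \label{eq:ball}
    |x(t)|\le\beta_0(|x(s)|,t-s)+\omega_R\Big(\int_s^t\gamma(|u(\theta)|)\,d\theta\Big).
  \end{align}
\end{lema}

The essential point is that $\omega_R$ does not depend on $t-s$, whereas the error term in \cite[Lemma~3]{HM} grows exponentially with $t-s$. Informally, everything that happened before time $t-T$ contributes at most $\beta_0(R,T)$ to $|x(t)|$, so Gronwall's inequality is needed only on the last $T$ time units.

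\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}b)]
Define $b\in\K$ by
\[
  b(v)=\alpha_1(v)+\alpha_2(v)+cv .
\]
For each integer $k\ge2$, choose a positive integer $\ell_k$ so large that
\begin{align}
  \label{eq:ell}
  \beta_0(b(k),\ell_k)+\omega_{b(k)}(k/\ell_k)\le1 .
\end{align}
Let $a\in\Ki$ be a piecewise linear function with $a(k-1)\ge b(k)e^{2\ell_k^2}$ for all $k\ge2$. We prove (\ref{eq:iiss}) with $\beta\in\KL$ given by (\ref{eq:beta}) and $\rho=b+\omega_{b(1)}\in\K$.

Fix $t\ge t_0\ge0$, $u\in\U_m$, $\sigma\in\S$ and $x\in\T(t_0,u,\sigma)$, and write
\[
  r=|x(t_0)|,\qquad \tau=t-t_0,\qquad E=\int_{t_0}^t\chi(|u(\theta)|)\,d\theta .
\]
Since $\alpha\le\chi$, estimate (\ref{eq:ubebs}) shows that for each $s\in[t_0,t]$,
\begin{align}
  \label{eq:b}
  v\ge\max\{1,E,|x(s)|\}\quad\Longrightarrow\quad |x|\le b(v)\text{ on }[s,t].
\end{align}
Let $q$ be the minimum of $|x|$ on the first half $J=[t_0,t_0+\tau/2]$ of the time interval, attained at $s^*\in J$. Then $q\le r$ and $t-s^*\ge\tau/2$. We distinguish three cases, according to which of $E$, $1$ and $q$ is largest.

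\emph{Case 1: $E\ge\max\{1,q\}$.} By (\ref{eq:b}) with $s=s^*$ and $v=E$,
\[
  |x(t)|\le b(E).
\]

\emph{Case 2: $1\ge\max\{E,q\}$.} By (\ref{eq:b}), $|x|\le b(1)$ on $[s^*,t]$. Since $\gamma\le\chi$, Lemma~\ref{lem:ball} on this interval gives
\[
  |x(t)|\le\beta_0(r,\tau/2)+\omega_{b(1)}(E).
\]

\emph{Case 3: $q>\max\{1,E\}$.} Let $k=\lceil r\rceil$. Since $r\ge q$, we have $k\ge2$ and $k\ge E$, and (\ref{eq:b}) gives $|x|\le b(k)$ on $[t_0,t]$. Suppose that $\tau\ge2\ell_k^2$. Then $J$ contains $\ell_k$ consecutive intervals of length $\ell_k$, and over one of them the integral of $\gamma(|u|)$ is at most $E/\ell_k\le k/\ell_k$. By Lemma~\ref{lem:ball} and (\ref{eq:ell}), $|x|\le1<q$ at the right endpoint of that interval, contrary to the definition of $q$. Hence $\tau<2\ell_k^2$, and
\[
  |x(t)|\le b(k)\le a(k-1)e^{-2\ell_k^2}\le a(r)e^{-\tau}.
\]

In each case $|x(t)|\le\beta(r,\tau)+\rho(E)$, which is (\ref{eq:iiss}).

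Finally, suppose that $\int_0^\infty\chi(|u(\theta)|)\,d\theta<\infty$. By (\ref{eq:ubebs}), there is $R>0$ such that $|x|\le R$ on $[t_0,\infty)$. For $t\ge2t_0$, Lemma~\ref{lem:ball} on $[t/2,t]$ yields
\[
  |x(t)|\le\beta_0(R,t/2)+\omega_R\Big(\int_{t/2}^\infty\chi(|u(\theta)|)\,d\theta\Big).
\]
The right-hand side tends to zero, so (\ref{eq:sys}) is $\chi$-BEICS.
\end{IEEEproof}

\begin{remark}
  Neither this proof nor that of Lemma~\ref{lem:ball} shifts or concatenates switching signals. Both use C1)--C3) only for the maps $f_\sigma(t,\xi,\mu)=f(t,\xi,\mu,\sigma(t))$. They therefore also cover the formulation in \cite[Remark~2]{HM}, where $\{f_\sigma\}$ is any family of time-varying Carath\'eodory systems that satisfies these conditions uniformly in~$\sigma$.\mer
\end{remark}

\section{Example}
\label{sec:ex}

A scalar example shows why Case 3 contributes a term of its own to (\ref{eq:beta}). The system $\dot x=(u-1)x$ satisfies Assumption~\ref{as:A} with $\gamma(v)=v$ and $N(v)=1+v$, and is 0-GUAS with $\beta_0(r,\tau)=re^{-\tau}$. With $r=|x(t_0)|$ and $E=\int_{t_0}^t|u(\theta)|\,d\theta$, its solutions satisfy
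\[
  |x(t)|\le re^{E}\le r+r^2+(e^E-1)^2 .
\]
The system is thus UBEBS with gain $\alpha(v)=v$, and by Theorem~\ref{thm:main} it is iISS with the same gain. By variation of constants, (\ref{eq:ball}) holds with $\omega_R(v)=Rv$.

For $u\equiv1$ every solution is constant, so at $t=t_0+2$ we have $|x(t)|=r$ and $E=2$. For any $\rho\in\K$, this value of $|x(t)|$ exceeds $\beta_0(r,1)+\rho(2)$ when $r$ is large. Hence, in general, the term $a(r)e^{-\tau}$ cannot simply be deleted from (\ref{eq:beta}), and $\omega_R$ cannot be chosen independently of $R$.

\section{Conclusions}
\label{sec:concl}

Under the assumptions of \cite{HM}, the characterization of iISS by 0-GUAS and UBEBS follows from one perturbation inequality and a comparison of three numbers. The proof preserves the gain $\max\{\alpha,\gamma\}$ and expresses the iISS transient through the zero-input one. From the theory of differential equations it uses only existence and continuation of solutions and Gronwall's inequality.

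\appendix[Proof of Lemma~\ref{lem:ball}]

Fix $R>0$. Let $L$ be a Lipschitz constant for all the maps $f(t,\cdot,0,i)$ on the closed ball of radius $\max\{R,\beta_0(R,0)\}$ about the origin. For each $\eta>0$, take $\delta$ from C2) and put $\kappa_\eta=N(R)(1+2/\gamma(\delta))$. For $|\xi|\le R$ and all $t$, $\mu$ and $i$,
\begin{align}
  \label{eq:affine}
  |f(t,\xi,\mu,i)-f(t,\xi,0,i)|\le\eta+\kappa_\eta\gamma(|\mu|).
\end{align}
Indeed, for $|\mu|\le\delta$ this follows from C2). For $|\mu|>\delta$, C1) bounds the left-hand side by $N(R)(2+\gamma(|\mu|))\le\kappa_\eta\gamma(|\mu|)$.

Let $s,t,u,\sigma,x$ be as in the statement and let $v=\int_s^t\gamma(|u(\theta)|)\,d\theta$. Given $T>0$, set
\[
  p=\max\{s,\,t-T\},
\]
and take $z\in\T(p,\mathbf 0,\sigma)$ with $z(p)=x(p)$. By (\ref{eq:guas}), $|z|\le\beta_0(R,0)$ on $[p,\infty)$. Add and subtract $f(\theta,x(\theta),0,\sigma(\theta))$ in the integral equation for $x-z$. Using (\ref{eq:affine}) and $t-p\le T$, we obtain for all $t'\in[p,t]$
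\[
  |x(t')-z(t')|\le\eta T+\kappa_\eta v+L\int_p^{t'}|x(\theta)-z(\theta)|\,d\theta .
\]
Gronwall's inequality gives $|x(t)-z(t)|\le(\eta T+\kappa_\eta v)e^{LT}$. Also, by (\ref{eq:guas}),
\[
  |z(t)|\le
  \begin{cases}
    \beta_0(|x(s)|,t-s) & \text{if } p=s,\\
    \beta_0(R,T) & \text{if } p=t-T.
  \end{cases}
\]
Since $T$ and $\eta$ are arbitrary, $|x(t)|\le\beta_0(|x(s)|,t-s)+w(v)$, where
\[
  w(v)=\inf_{T,\eta>0}\Big[\beta_0(R,T)+(\eta T+\kappa_\eta v)e^{LT}\Big].
\]
As an infimum of nonnegative increasing affine functions on $\R_{\ge0}$, the function $w$ is finite, nondecreasing and concave, hence continuous on $\R_{>0}$. Taking first $T$ large, then $\eta$ small, and then $v$ small shows that $w(v)\to0=w(0)$ as $v\to0$. Thus $\omega_R(v)=v+w(v)$ is of class $\K$ and satisfies (\ref{eq:ball}).\hfill$\blacksquare$

\end{document}
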